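# The Size of ε-Convex Abstractions for Motion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The navigation abstraction of Vega-Brown and Roy can be built from ε-convex regions, in which any two points are joined by a path at most $1+\epsilon$ times as long as their distance. We bound the number of such regions needed to cover a free space whose boundary has $m$ semialgebraic faces of bounded complexity, meeting only in codimension at least two. In $\mathbb R^3$ the worst case is $m^{3/2+o(1)}$ for every fixed $0<\epsilon\le10^{-3}$, whereas convex covers of polyhedra can need $\Theta(m^2)$ regions. For every fixed $\epsilon>\sqrt2-1$, the worst case is $\Theta(m)$ in every fixed dimension. In $\mathbb R^n$ the exponent is at most $n/2$ for every $\epsilon>0$. For infinitely many $n$, and $\epsilon$ small enough in terms of $n$, it is at least $\sqrt n/\operatorname{polylog}n$. The upper bounds are existence results.

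## 1 Introduction

Consider a point robot in a hall crossed by three families of beams, one parallel to each axis. A planner can describe the hall by a few overlapping regions and search over sequences of regions before it looks at individual paths. To bound the cost of such a sequence from above, it must know that each region can be crossed cheaply. Convex regions give this guarantee, but a polyhedron with $m$ faces may need $\Omega(m^2)$ of them [Chazelle, 1984].

Vega-Brown and Roy [2018] proposed ε-convex regions as a cheaper substitute. Such a region may bend, provided that staying inside it lengthens no trip by more than a factor $1+\epsilon$. They also suggested that a convex set cluttered with convex objects is a single such region, for a value of $\epsilon$ depending only on the dimension. That statement fails without further assumptions (section 3.1). This leaves open how much the relaxation can save.

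In this paper, we show that it saves a polynomial factor. In three dimensions we determine the exponent for both small and large $\epsilon$.

| Tolerance (fixed) | Worst-case number of regions in $\mathbb R^3$ | Source |
|---|---|---|
| $\epsilon=0$, polyhedra | $\Theta(m^2)$ | Chazelle [1984] |
| $0<\epsilon\le10^{-3}$ | $m^{3/2+o(1)}$ | theorems 1 and 4 |
| $\epsilon>\sqrt2-1$ | $\Theta(m)$ | theorem 3 |

The upper bound $m^{3/2+o(1)}$ holds for every $\epsilon>0$, and it allows curved faces, for which no finite convex cover need exist. The linear bound holds above the same threshold in every fixed dimension. For small $\epsilon$, in contrast, no single exponent serves all dimensions (theorem 2).

## 2 Problem Formulation

Cost is Euclidean length. A set $R\subset\mathbb R^n$ is **ε-convex** if, for all $p,q\in R$,
$$\inf\{\operatorname{length}(\gamma):\gamma\text{ is a path in }R\text{ from }p\text{ to }q\}\le(1+\epsilon)|p-q|.$$

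The *complexity* of a semialgebraic set bounds the number and degrees of the polynomials describing it. Fix $n\ge2$ and a complexity bound $b$, large enough to describe the polytopes used in section 3.

**Definition 1.** A *free space with $m$ faces* is a compact set $F\subset\mathbb R^n$, equal to the closure of its interior, whose boundary is a union of $m$ compact semialgebraic sets of complexity at most $b$. Each of these faces has a *rim*: a semialgebraic subset, of complexity at most $b$ and dimension at most $n-2$, that contains every point the face shares with another face.

Examples are a polyhedron with a triangulated boundary, and a box from which the interiors of disjoint balls or boxes have been removed. If obstacles overlap, $m$ counts the faces of their union. The robot may touch $\partial F$.

Let $N_n(m,\epsilon)$ be the least number such that every free space in $\mathbb R^n$ with at most $m$ faces is a union of that many ε-convex subsets. Regions may overlap and may have any shape.

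In the navigation abstraction, each region $R_i$ is a symbol. The operator $\mathbf a_{ij}$ consists of the paths that stay in $R_i$ and end in $R_j$. If $R_i$ is ε-convex, the optimal cost of $\mathbf a_{ij}$ from any $x\in R_i$ is within a factor $1+\epsilon$ of $\operatorname{dist}(x,R_i\cap R_j)$. Thus $N_n(m,\epsilon)$ is the worst-case number of symbols in an abstraction built this way.

Throughout, "bounded" complexity and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$, $b$, $\epsilon$ and an exponent slack $\eta>0$, but not on $F$ or $m$.

## 3 Environments That Need Many Regions

### 3.1 Parallel Plates

Inside $[-2,2]^n$, place the plates $[-1,1]^{n-1}\times[j\rho,(j+\frac12)\rho]$ for $j=1,\dots,m$, where $(m+1)\rho<1/(1+\epsilon)$. Mark a point on the last coordinate axis between each pair of consecutive plates. Two marked points are less than $1/(1+\epsilon)$ apart, but every free path between them has length at least $2$. No region contains two of them, so
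$$N_n(m,\epsilon)=\Omega(m)\quad\text{for every }\epsilon\ge0.\tag{1}$$
In particular, convex clutter of bounded diameter need not leave an ε-convex free space.

### 3.2 Three Families of Rods

To do better, we let each obstacle help to enclose many points. Suppose every ray from $p$ soon passes deep inside an obstacle. Then no nearly straight path can travel far from $p$, and any region containing $p$ is small (proposition 1). Three interlocking families of $O(K^2)$ rods can enclose $\Omega(K^3)$ points in this way. The arrangement is a variant of an example of Thurston [Paterson and Yao, 1992]. We use unequal periods to block the diagonal rays.

**Theorem 1.** *If $0\le\epsilon\le10^{-3}$, then $N_3(m,\epsilon)=\Omega(m^{3/2})$. This holds even when the obstacles are disjoint axis-parallel boxes.*

*Proof.* See appendix A.

### 3.3 Higher Dimensions

The rods follow the formula $x_1\bar x_2\vee x_2\bar x_3\vee x_3\bar x_1$. They are disjoint because no two of its terms can hold at once, a property called *unambiguity*. Larger unambiguous formulas give larger exponents.

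**Theorem 2.** *For infinitely many $n$ there is an $\epsilon_n>0$ such that $N_n(m,\epsilon_n)=\Omega(m^{a_n})$, where $a_n\ge\sqrt n/\operatorname{polylog}n$. This holds even when the obstacles are disjoint convex polytopes with $O(n)$ facets each.*

*Proof.* See appendix A.

## 4 Constructing Small Covers

### 4.1 Cells and Sheets

Both constructions use sets that are nearly boxes. A **δ-cell** is a set
$$\sigma=\{w:\ f_i(x_1,\dots,x_{i-1})\le x_i\le g_i(x_1,\dots,x_{i-1})\text{ for }i=1,\dots,n,\ \text{where }x=\Lambda w\}.\tag{2}$$
Here $f_i\le g_i$ are δ-Lipschitz functions on $\mathbb R^{i-1}$, and $\delta\le1$. The matrix $\Lambda$ satisfies $\|\Lambda\|,\|\Lambda^{-1}\|\le M$, where $M$ depends only on $n$.

An *open δ-cell* is given by the strict inequalities, with $f_i<g_i$ wherever the first $i-1$ of them hold. It is homeomorphic to $\mathbb R^n$, and its closure is (2).

The boundary of $F$ splits into $O(m)$ smooth *sheets* whose closures are δ-cells (proposition 4). The *border* of a sheet $S$ is $\overline S\setminus S$.

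### 4.2 A Linear Cover

Every free point can be joined to its nearest boundary point by a thin spike, which meets the sheet there at roughly a right angle or more. A right-angled turn costs a factor $\sqrt2$. We show that a bounded number of colors suffices to keep the spikes of each color far apart on a sheet. A sheet together with the spikes of one color is then a region.

**Theorem 3.** *For every $n\ge2$ and $\epsilon>\sqrt2-1$, $N_n(m,\epsilon)=\Theta(m)$.*

*Proof.* See appendix A.

### 4.3 A Cover for Every Positive Tolerance

For small $\epsilon$ we partition space recursively, so that few borders meet each cell. A sheet whose border misses a cell cuts cleanly across it. We split the cell along such sheets and recurse on the pieces. This scheme is due to Aronov, Miller and Sharir [2017], who used it to remove depth cycles among triangles.

The new difficulty arises at the leaves. A leaf is what remains of a curved cell after many caps have been sliced off. It can be disconnected, and splitting it further could destroy the bound. We therefore enlarge it. Wherever a nearly straight path would pass through a cap, we add a bridge lying on the sheet that cut the cap off. The bridges are fixed-point sets of a linear program with slowly varying data (proposition 5). All of them can be attached at once, with a loss that does not depend on their number (proposition 6). Each leaf then costs one region.

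**Theorem 4.** *For every $n\ge2$, $\epsilon>0$ and $\eta>0$, $N_n(m,\epsilon)=O(m^{n/2+\eta})$.*

*Proof.* See appendix A.

**Corollary 1.** *For every fixed $0<\epsilon\le10^{-3}$, $N_3(m,\epsilon)=m^{3/2+o(1)}$.*

## 5 Related Work

Chazelle [1984] proved that $\Theta(m^2)$ convex pieces are necessary and sufficient for polyhedra in $\mathbb R^3$. His lower bound is a volume argument, so it also applies to covers. Binary space partitions give $O(m^{n-1})$ convex pieces for $n\ge3$ [Paterson and Yao, 1990]. Curved scenes are usually handled by vertical decomposition [Agarwal, Ezra and Sharir, 2026], which has quadratic size already for two crossing layers of rods. Abrahamsen and Halperin [2024] discuss convex covers of configuration spaces as an open direction in robotics. We know of no earlier subquadratic bound for ε-convex covers of general polyhedra in $\mathbb R^3$.

In real algebraic geometry, ε-convex sets are called quasi-convex. Finite decompositions into such sets go back to Kurdyka [1992], with constant arbitrarily close to one in Kurdyka and Orro [1997], and with parameters in Kurdyka and Parusiński [2006]. We apply this theory only to sets of bounded complexity. Our subject is the growth in $m$.

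The counting in theorem 4 follows Aronov, Miller and Sharir [2017] and rests on polynomial partitioning [Guth, 2015]. The bridges use the error bound of Hoffman [1952] and the iteration of Nadler [1969]. Ricceri [1987] showed that fixed-point sets of convex-valued contractions are absolute retracts, and we need a metric statement of the same kind. Theorem 2 uses the formulas of Balodis et al. [2021].

## 6 Conclusions

Replacing convexity by ε-convexity lowers the worst-case size of a three-dimensional navigation abstraction from $m^2$ to $m^{3/2+o(1)}$. When $\epsilon\le10^{-3}$, no choice of regions lowers the exponent further. Accepting detours by any factor above $\sqrt2$ makes the size linear in every fixed dimension.

These results count regions. They do not bound the description length of a region, the time to construct it, or the time to search the abstraction. The dependence on $\epsilon$ in theorem 4 is not explicit. We have not determined the exponent in $\mathbb R^3$ for $10^{-3}<\epsilon\le\sqrt2-1$, or the exact exponent for small $\epsilon$ when $n\ge4$.

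## A Proofs

We use standard facts about semialgebraic sets. Closures, projections and sets of singular points of a set of bounded complexity have bounded complexity. Such a set also has boundedly many components.

**Proposition 1.** *Let $p\in F$. Suppose every segment of length $\rho$ starting at $p$ contains the center of an open ball of radius $d$ that misses $F$. If $(1+\epsilon)^2<1+4d^2/\rho^2$, then every ε-convex subset of $F$ containing $p$ lies within distance $\rho$ of $p$.*

*Proof.* The subset is path-connected, so otherwise it contains a point $q$ with $|p-q|=\rho$. Let the ball on the segment $pq$ be centered at distance $u$ from $p$. Every path in $F$ from $p$ to $q$ crosses the hyperplane through this center perpendicular to $pq$, at distance at least $d$ from the center. Its length is at least
$$\sqrt{u^2+d^2}+\sqrt{(\rho-u)^2+d^2}\ge\sqrt{\rho^2+4d^2}>(1+\epsilon)\rho.\qquad\square$$

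Call a compact set $A$ **κ-straight** if, for all $p,q\in A$ and all sufficiently small $t>0$,
$$\operatorname{dist}(p+t(q-p),A)\le\kappa t|q-p|.$$

**Proposition 2.** *A κ-straight set with $\kappa<1$ is ε-convex for $1+\epsilon=(1+\kappa)/(1-\kappa)$. A Hausdorff limit of compact ε-convex sets is ε-convex.*

*Proof.* Put $\lambda=(1+\kappa)/(1-\kappa)$, and fix $p,q\in A$ and $\rho>0$. Let $g(y)$ be the infimum of the lengths of finite chains of points of $A$ from $p$ to $y$ with steps shorter than $\rho$. We have $g(y')\le g(y)+|y-y'|$ whenever $|y-y'|<\rho$. Hence
$$Y=\{y\in A:\ g(y)\le\lambda(|p-q|-|y-q|)\}$$
is compact, and it contains $p$.

Let $y$ be a point of $Y$ nearest to $q$. If $y\ne q$, straightness gives a small $t>0$ and a point $y'\in A$ with
$$|y'-y|\le(1+\kappa)t|q-y|<\rho,\qquad|y'-q|\le(1-(1-\kappa)t)|q-y|.$$
Then $y'\in Y$ is nearer to $q$, a contradiction. So $g(q)\le\lambda|p-q|$.

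As $\rho\to0$, the Arzelà–Ascoli theorem turns these chains into a path in $A$ of length at most $\lambda|p-q|$. The second statement follows from the same theorem. $\square$

**Proposition 3.** *There is a constant $K_0=K_0(n)$ such that every δ-cell $\sigma$ has a continuous retraction $s:\mathbb R^n\to\sigma$ with the following properties.*

1. *If $w$ violates each inequality of (2) by at most $\tau$, then $|s(w)-w|\le K_0\tau$.*
2. *If $p,q\in\sigma$, $t\in[0,1]$ and $p_t=p+t(q-p)$, then $|s(p_t)-p_t|\le K_0\delta t|q-p|$. In particular, $\sigma$ is $K_0\delta$-straight.*

*Moreover, every open δ-cell is an increasing union of δ-cells.*

*Proof.* For $i=1,\dots,n$ in turn, replace $x_i$ by the nearest point $x_i'$ of $[f_i(x'_{<i}),g_i(x'_{<i})]$. This defines $s$. Since $|x_i'-x_i|\le\tau+\delta|x'_{<i}-x_{<i}|$, property 1 follows by induction.

Along $pq$, a δ-Lipschitz function of $\Lambda w$ differs from its linear interpolant by at most $2M\delta t(1-t)|q-p|$. This bounds the violations at $p_t$, and gives property 2 after enlarging $K_0$.

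For the last claim, use the bounds $f_i+\tau(g_i-f_i)$ and $g_i-\tau(g_i-f_i)$, and let $\tau\downarrow0$. $\square$

**Proposition 4.** *Fix $\delta>0$.*

1. *An open semialgebraic set of finite diameter and bounded complexity is, up to a set of lower dimension, a disjoint union of $O(1)$ open δ-cells of bounded complexity.*
2. *The boundary $\partial F$ contains $O(m)$ disjoint $C^1$ hypersurfaces of bounded complexity, the sheets. Each is relatively open in $\partial F$. Their closures are δ-cells and cover $\partial F$.*

*Here the bounds may depend on $\delta$, but the constant $M$ in (2) does not.*

*Proof.* We use the following form of the L-regular decomposition theorem [Kurdyka, 1992; Kurdyka and Parusiński, 2006]. A semialgebraic subset of $\mathbb R^n$ of finite diameter and bounded complexity is a disjoint union of $O(1)$ pieces of bounded complexity. In suitable orthonormal coordinates, each piece of dimension $n$ is a band $\{u(y)<z<v(y)\}$, and each piece of dimension $n-1$ is a graph $\{z=u(y)\}$. In both cases $y$ ranges over an open subset of $\mathbb R^{n-1}$, and $u,v$ are $C^1$ with gradients bounded in terms of $n$ alone.

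We prove part 1 by induction on $n$, the case $n=1$ being trivial. Take $\delta'\ll\delta$. Partition the base of each band into $O(1)$ semialgebraic sets on which $\nabla u$ and $\nabla v$ vary by at most $\delta'$. Cut the band into $J=\lceil1/\delta'\rceil$ layers by the functions $u+(j/J)(v-u)$. In one layer, the gradients of both bounding functions are within $O(\delta')$ of a fixed vector of bounded norm. Subtracting a linear function of $y$ from $z$ makes both gradients $O(\delta')$. The norm of this shear is bounded in terms of $n$.

By induction, decompose the interior of the base into open $\delta'$-cells. For small $\delta'$, propositions 2 and 3 show that any two points of such a cell are joined within it by a path of at most twice their distance. The bounding functions are therefore δ-Lipschitz on it. Extend them to δ-Lipschitz functions $f,g$ on $\mathbb R^{n-1}$, and replace $g$ by $\max(f,g)$. This proves part 1. The same argument with $u=v$ decomposes a hypersurface into graphs whose closures are δ-cells.

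For part 2, remove from each face the closure of its rim and the points where it is not a $C^1$ hypersurface. What remains is open in $\partial F$. Decompose it and keep the pieces of dimension $n-1$, which are open in it by invariance of domain. The discarded set has dimension at most $n-2$. Every ball centered on $\partial F$ contains both interior and exterior points of $F$, so $\partial F$ has dimension $n-1$ in that ball. Hence the sheets are dense in $\partial F$. $\square$

**Proposition 5 (bridges).** *For every $\kappa>0$ and all sufficiently small $\delta$, the following holds. Let $\sigma$ and $T$ be intersecting δ-cells, and let $s$ be the retraction onto $\sigma$. There is a κ-straight set $A$ with $\sigma\cap T\subset A\subset T$ and*
$$|s(a)-a|\le\kappa\operatorname{dist}(a,\sigma\cap T)\quad\text{for all }a\in A.\tag{3}$$

*Proof.* For invertible matrices $\Lambda_0,\Lambda_0'$ and vectors $\alpha\le\beta$, $\alpha'$, $\beta'$, consider the following linear program in $(z,\tau)$:
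$$\text{minimize }\tau\ge0\quad\text{subject to}\quad\alpha\le\Lambda_0z\le\beta,\qquad\alpha'-\tau\mathbf1\le\Lambda_0'z\le\beta'+\tau\mathbf1.\tag{4}$$
It is always feasible.

Hoffman's theorem states that, for a fixed matrix $D$, the polyhedron $\{z:Dz\le c\}$ is Lipschitz in $c$, in Hausdorff distance, over those $c$ for which it is nonempty. Applied to $(z,\tau)$, it shows that the optimal $\tau$ is Lipschitz in the data $(\alpha,\beta,\alpha',\beta')$. Applied again with this $\tau$ substituted, it shows the same for the set of optimal $z$. Let $H(\Lambda_0,\Lambda_0')\ge1$ bound both constants, with the supremum norm on the data.

Put $\theta=\min(\frac12,\kappa/4,\kappa/K_0)$. The pairs of matrices allowed in (2) form a compact set. Cover it by finitely many balls, where the ball centered at $(\Lambda_0,\Lambda_0')$ has radius $\theta/(2H(\Lambda_0,\Lambda_0'))$. Require $M\delta$ to be smaller than all these radii.

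Let $T$ have data $(\Lambda,f,g)$ and $\sigma$ have data $(\Lambda',f',g')$, where $f=(f_i)_i$ and so on. Choose one of the balls containing $(\Lambda,\Lambda')$, with center $(\Lambda_0,\Lambda_0')$. Define
$$\alpha(w)=f(\Lambda w)+(\Lambda_0-\Lambda)w,\qquad\beta(w)=g(\Lambda w)+(\Lambda_0-\Lambda)w,$$
and define $\alpha'(w),\beta'(w)$ in the same way from $\sigma$. The inequalities $\alpha(w)\le\Lambda_0w\le\beta(w)$ are exactly those defining $T$, and the primed ones are those defining $\sigma$.

Let $\tau(w)$ be the optimal value of (4) with these data, and let $P(w)$ be the set of optimal $z$. The data are $(\theta/H)$-Lipschitz in $w$, so $\tau$ and $P$ are θ-Lipschitz. Put
$$A=\{w:\ w\in P(w)\}.$$
This is a closed subset of $T$. If $w\in\sigma\cap T$, then $(w,0)$ is feasible, so $\tau(w)=0$ and $w\in A$. Any $a\in A$ violates the inequalities of $\sigma$ by at most $\tau(a)\le\theta\operatorname{dist}(a,\sigma\cap T)$. Proposition 3 now gives (3).

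It remains to prove straightness. Starting from $w_0=w$, let $w_{j+1}$ be the point of $P(w_j)$ nearest to $w_j$. Each step is at most $\theta$ times as long as the previous one, and the limit lies in $A$. Thus $\operatorname{dist}(w,A)\le2\operatorname{dist}(w,P(w))$.

For $p,q\in A$ and $p_t=p+t(q-p)$, we have
$$\operatorname{dist}(p,P(p_t))\le\theta t|q-p|,\qquad\operatorname{dist}(q,P(p_t))\le\theta(1-t)|q-p|.$$
Since $P(p_t)$ is convex, $\operatorname{dist}(p_t,P(p_t))\le2\theta t(1-t)|q-p|$. Hence $A$ is $4\theta$-straight. $\square$

**Proposition 6 (attaching all bridges).** *For every $0<\kappa\le1/8$ and all sufficiently small $\delta$, the following holds for every $k$. Let $\sigma$ be a δ-cell, and let $C_1,\dots,C_k\subset\sigma$ be disjoint compact sets. Suppose the boundary $\partial C_j$ of $C_j$ relative to $\sigma$ lies in a δ-cell $T_j$. Put $L=\sigma\setminus\bigcup_jC_j$. Then there is a $26\kappa$-straight set $R$ with*
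$$L\subset R\subset L\cup\bigcup_jT_j.$$

*Proof.* Take $\delta$ small enough for proposition 5 and for $K_0\delta\le\kappa$. We may assume that $L$ and all the $C_j$ are nonempty. Then each $\partial C_j$ is nonempty, because $\sigma$ is connected. Let $A_j$ be the bridge for $\sigma$ and $T_j$, and put
$$B_j=\{a\in A_j:\ s(a)\in C_j\},\qquad R=L\cup\bigcup_jB_j.$$
Since $\partial C_j\subset B_j$, the set $R$ is compact.

*Moving along one bridge.* We claim that for $p\in B_j$, $y\in A_j$ and all small $t>0$,
$$\operatorname{dist}(p+t(y-p),R)\le3\kappa t|y-p|.\tag{5}$$
Choose $a\in A_j$ within $\kappa t|y-p|$ of $p+t(y-p)$. If $s(p)$ is in the relative interior of $C_j$, then so is $s(a)$ for small $t$, and $a\in R$.

Otherwise $s(p)\in\partial C_j\subset\sigma\cap T_j$. Then (3) gives $|s(p)-p|\le\kappa|s(p)-p|$, so $p=s(p)\in\sigma\cap T_j$. For small $t$, the point $s(a)$ lies in $C_j\cup L$. In the first case $a\in R$. In the second case $s(a)\in R$, and (3) gives
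$$|s(a)-a|\le\kappa|a-p|\le2\kappa t|y-p|.$$
This proves (5).

*Moving toward an arbitrary point.* Let $p,q\in R$. If both lie in one $B_j$, then (5) suffices. Otherwise put
$$\hat p=s(p),\qquad\hat q=s(q),\qquad v=\hat q-\hat p,\qquad\gamma(t)=s(\hat p+tv).$$
The path $\gamma$ runs in $\sigma$ from $\hat p$ to $\hat q$. By proposition 3, $|\gamma(t)-\hat p-tv|\le\kappa t|v|$.

Suppose $p\in B_j$. Then $\hat p\in C_j$ and $\hat q\notin C_j$. Let $t_0<1$ be the last time at which $\gamma$ is in $C_j$, and put $y=\gamma(t_0)\in\partial C_j$. By (3),
$$|p-\hat p|\le\kappa|p-y|\le\kappa|p-\hat p|+\kappa(1+\kappa)t_0|v|,$$
and therefore
$$|p-\hat p|\le2\kappa t_0|v|.\tag{6}$$
If instead $p\in L$, then $p=\hat p$. The same reasoning applies to $q$, so in all cases
$$|v-(q-p)|\le4\kappa|v|,\qquad|v|\le2|q-p|.\tag{7}$$

If $p\in L$ or $t_0=0$, then $p=\hat p$ and $\gamma(t)\in L$ for small $t>0$. Hence $\operatorname{dist}(p+tv,R)\le\kappa t|v|$.

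If $t_0>0$, then (6) gives $|(y-p)/t_0-v|\le3\kappa|v|$. Applying (5) with $t/t_0$ in place of $t$ gives, for small $t$,
$$\operatorname{dist}(p+tv,R)\le3\kappa t|v|+3\kappa(1+3\kappa)t|v|\le9\kappa t|v|.$$
In either case, (7) yields $\operatorname{dist}(p+t(q-p),R)\le13\kappa t|v|\le26\kappa t|q-p|$. $\square$

**Proposition 7.** *Given $k$ borders, $\eta>0$ and $r>1$, there are $O(r^{n+\eta})$ disjoint open semialgebraic sets of bounded complexity, with dense union in $\mathbb R^n$, each meeting at most $k/r^2$ of the borders.*

*Proof.* Each border lies in a variety of dimension $n-2$ and bounded complexity. Guth [2015, theorem 0.3] gives a constant $c$ with the following property. For any finite family of such varieties and any $D\ge1$, there is a nonzero polynomial of degree at most $D$ such that each component of the complement of its zero set meets at most a fraction $c/D^2$ of the family. After enlarging $c$, there are at most $cD^n$ components.

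Fix a large constant $D$. Apply the theorem recursively to the varieties meeting each part, for $j=\lceil2\log r/\log(D^2/c)\rceil$ rounds. This yields at most $(cD^n)^j=O(r^{n+\eta/2})$ parts, each meeting at most $k/r^2$ borders.

Each part is an intersection of $j$ components, one for each of $j$ polynomials of degree at most $D$. It is therefore a union of cells of a cylindrical algebraic decomposition adapted to these polynomials. That decomposition has $j^{O(1)}=O(r^{\eta/2})$ cells, each of bounded complexity. Keep the open ones. $\square$

**Theorem 1.** *If $0\le\epsilon\le10^{-3}$, then $N_3(m,\epsilon)=\Omega(m^{3/2})$, even for disjoint axis-parallel boxes.*

*Proof.* Put $(P_1,P_2,P_3)=(27,18,18)$, and read indices cyclically. On axis $i$, call the intervals $[jP_i-5,jP_i+5]$, $j\in\mathbb Z$, *rooms*. Call the closed intervals between them *gaps*. A rod of type $i$ consists of the points with $x_i$ in a given gap and $x_{i+1}$ in a given room. Rods of types $i$ and $i+1$ are separated in coordinate $i+1$, so all rods have disjoint interiors.

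We claim that every ray from a point of the lattice $\prod_iP_i\mathbb Z$ contains, within distance $41$, the center of a unit ball lying in a rod. By symmetry, let the ray start at the origin with direction $v\ge0$. Let $v_i$ be a largest coordinate.

- If $v_{i+1}\le\frac23v_i$, take the point with $x_i=6$. It has $x_{i+1}\le4$, and no coordinate exceeds $6$.
- Otherwise, if $v_{i+2}\le\frac23v_{i+1}$, take the point with $x_{i+1}=6$. It has $x_{i+2}\le4$, and no coordinate exceeds $9$.
- Otherwise $v_{j+1}\ge\frac23v_j$ for all three $j$. Take the point with $x_2=14$. It has $56/9\le x_1\le21$ and $x_3\le31.5$. Its norm is below $41$, and its unit ball lies in the rod $[5,22]\times[13,23]\times\mathbb R$.

Intersect the rods with $[0,K]^3$ and shrink each by $1/20$ on every side. This gives $O(K^2)$ disjoint boxes. Let $F$ be the cube minus their interiors.

There are $\Omega(K^3)$ lattice points in the cube at distance more than $42$ from its boundary, and all are free. Each satisfies proposition 1 with $\rho=41$ and $d=0.95$, because
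$$1.001^2<1+4(0.95)^2/41^2.$$
So each region contains $O(1)$ of these points. Take $K=\Theta(\sqrt m)$. $\square$

**Theorem 2.** *For infinitely many $n$, some $\epsilon_n>0$ satisfies $N_n(m,\epsilon_n)=\Omega(m^{a_n})$ with $a_n\ge\sqrt n/\operatorname{polylog}n$, even for disjoint convex polytopes with $O(n)$ facets.*

*Proof.* Balodis et al. [2021, theorem 1] give, for infinitely many $k$, an unambiguous DNF formula with at most $k$ literals per term and the following property. It has a rejected input whose rejection cannot be certified by fixing fewer than $n$ variables, where $n\ge k^2/\operatorname{polylog}k$.

Negate variables so that this input is all zeros. Then for every set $E$ of fewer than $n$ variables, some term has no positive literal in $E$.

Number the variables $1,\dots,V$. Choose $\psi_1,\dots,\psi_V\in\mathbb Z^n$ so that any $n$ of them are linearly independent. By compactness there is a $c>0$ such that, for every unit vector $v$, the set
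$$E(v)=\{i:\ |\psi_i\cdot v|<c\}$$
has fewer than $n$ elements. Put $c'=2\max_i|\psi_i|$, $P=4c'$, and
$$J_i=\{u\in\mathbb R:\ c\le|u|\le c',\ \lfloor4^i\log_2|u|\rfloor\text{ is odd}\}.$$
At a point $w$, give variable $i$ the value $1$ exactly when $\psi_i\cdot w\in J_i+P\mathbb Z$. This assignment is periodic under $P\mathbb Z^n$, and it is all zeros at lattice points.

Choose a term. For each of its variables $i$, choose a maximal open interval of values of $\psi_i\cdot w$ on which the literal is true. These constraints define an open convex *piece*. Distinct pieces are disjoint, by unambiguity. Only $O(K^k)$ pieces meet $[0,K]^n$.

Fix a unit vector $v$, and a term with no positive literal in $E(v)$. We choose $\log_2t\in(0,1)$ by nested open intervals of lengths $4^{-1},\dots,4^{-V}$. At step $i$, if $\psi_i\cdot v\ne0$, we confine $4^i\log_2|\psi_i\cdot tv|$ strictly between two consecutive integers. We make the smaller integer odd exactly when $i$ is a positive literal of the term. This is possible because the previous interval has length $4$ on this scale. If $\psi_i\cdot v=0$, then $i\in E(v)$ and variable $i$ vanishes near $tv$, so any subinterval will do.

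For positive literals we have $c<|\psi_i\cdot tv|<c'$. The term is therefore true on a neighborhood of $tv$, and $tv$ lies in a piece. By compactness of the unit sphere, there is a $d>0$ such that every unit $v$ has a $t\in(1,2)$ for which the ball of radius $2d$ about $tv$ lies in a piece.

Intersect the pieces with $[0,K]^n$, move every facet inward by $d$, and discard those left with empty interior. The resulting $O(K^k)$ polytopes are disjoint and have at most $2k+2n$ facets each. Proposition 1, with $\rho=2$, applies to $\Omega(K^n)$ lattice points for some $\epsilon_n>0$ independent of $K$. Each region contains $O(1)$ of them. This gives the exponent $a_n=n/k$. $\square$

**Theorem 3.** *For $n\ge2$ and $\epsilon>\sqrt2-1$, $N_n(m,\epsilon)=\Theta(m)$.*

*Proof.* The lower bound is (1). For the upper bound, it suffices to cover each finite set $Z\subset\operatorname{int}F$ by $O(m)$ compact regions, with a constant independent of $Z$. Indeed, let $Z$ increase to a dense set, and pass to a subsequence along which each region converges in Hausdorff distance. By proposition 2 the limits are ε-convex, and their union is closed and dense in $F$.

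Fix a small $\theta>0$, and choose sheets whose closures are θ-straight. For $p\in Z$, let $x$ be a nearest point of $\partial F$, called its *foot*. Put $h=|p-x|$ and $\nu=(p-x)/h$. Primes will denote the same data for a point $p'$. Divide $Z$ into $O(m)$ groups so that, within a group, all feet lie in one sheet closure $T$ and all directions $\nu$ are within $\theta/2$ of each other.

Every $z\in T$ satisfies $|z-p|\ge h$, which gives $\nu\cdot(z-x)\le|z-x|^2/(2h)$. Given $y\in T$, apply this to a point $z\in T$ within $\theta t|y-x|$ of $x+t(y-x)$, and let $t\to0$. We obtain
$$\nu\cdot(y-x)\le\theta|y-x|\quad\text{for all }y\in T.\tag{8}$$

The *spike* of $p$ is the convex hull of $x$ and the closed ball of radius $\theta h$ about $p$. It lies in $F$. Its points are within $2h$ of $x$, in unit directions within $2\theta$ of $\nu$.

Process a group in order of nonincreasing $h$. Keep a point unless it lies in the spike of a point already kept. If $p$ is kept after $p'$, then $|x-x'|>\theta h/2$. Otherwise $p$ would lie in the ball of radius $\theta h$ about $x'+h\nu'$, which is inside the spike of $p'$.

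Consequently, when $p$ is kept, the earlier feet are pairwise more than $\theta h/2$ apart. Only $O(\theta^{-2n})$ of them lie within $h/\theta$ of $x$. Give $p$ a color used by none of these. This requires $O(\theta^{-2n})$ colors.

Let $R$ be the union of $T$ and the spikes of one color. Two points of $T$, or of a single spike, are joined with stretch at most $\lambda=(1+\theta)/(1-\theta)$.

For any other pair $a,a'\in R$, we may assume that $a'$ is in the spike of $p'$, and that $a$ is in $T$ or in the spike of a later point $p$. If $a\in T$, put $x=a$. Write $d=|x-x'|$ and $\ell=|a'-x'|$. In both cases $|a-x|\le2\theta d$. By (8), $(a'-x')\cdot(x-x')\le3\theta\ell d$, so
$$|a'-x|^2\ge\ell^2+d^2-6\theta\ell d\ge\tfrac12(1-3\theta)(\ell+d)^2.$$
The path from $a'$ to $x'$, then within $T$ to $x$, and then to $a$, has length at most $(\lambda+2\theta)(\ell+d)$. Its stretch is therefore at most
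$$\frac{\lambda+2\theta}{\sqrt{(1-3\theta)/2}-2\theta}.$$
This tends to $\sqrt2$ as $\theta\to0$, so it is at most $1+\epsilon$ for small $\theta$. $\square$

**Theorem 4.** *For $n\ge2$, $\epsilon>0$ and $\eta>0$, $N_n(m,\epsilon)=O(m^{n/2+\eta})$.*

*Proof.* Choose $\kappa<1/26$ with $(1+26\kappa)/(1-26\kappa)\le1+\epsilon$, and take $\delta$ from proposition 6. Let $m'=O(m)$ be the number of sheets. Put $G=\lceil2/\eta\rceil$ and $r=(2m')^{1/(2G)}$.

We build a tree. Each node is a pair $(\sigma,L)$, where $\sigma$ is an open δ-cell and $L\subset\sigma$ is open. We maintain the following invariant.

> **(I)** The set $\sigma\setminus L$ is a disjoint union of finitely many relatively closed *caps*. For each cap $C$, its boundary $\partial C$ relative to $\sigma$ lies in one sheet, and that sheet misses $L$. In some neighborhood of $\partial C$, the points of $L$ are either all in $F$ or all outside $F$.

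At the root, $\sigma=L$ is an open cube containing $F$. The *weight* of a node is the number of sheets meeting $L$. Nodes of weight zero are leaves.

*Expanding a node.* Let the weight be $k>0$. Apply proposition 7 to the borders of these $k$ sheets, intersect each part with $\sigma$, and apply proposition 4. We obtain $O(r^{n+\eta})$ disjoint open δ-cells $\sigma'$ whose union is dense in $\sigma$.

Fix $\sigma'$. Call one of the $k$ sheets *active* if its border meets $\sigma'$. At most $k/r^2$ are active. For each inactive sheet $S$, the set $S\cap\sigma'$ is closed in $\sigma'$ and has $O(1)$ components. Call those components that meet $L$ *walls*. A wall is connected, and it misses every $\partial C$, because these lie in other sheets. So it is contained in $L$.

Each wall is a closed connected hypersurface in the simply connected set $\sigma'$. By the Jordan–Brouwer theorem it separates $\sigma'$ into two sides and is the boundary of each. The $O(k)$ walls are disjoint, so they cut $\sigma'$ into $O(k)$ components, whose adjacency graph is a tree. For each component $Q$, create the child $(\sigma',L\cap Q)$.

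*The invariant.* The child has two kinds of caps.

- For each wall adjacent to $Q$, take the wall together with its side not containing $Q$.
- For each old cap $C$, take $C\cap Q$. This set is closed in $\sigma'$, since $C$ misses the walls, and its boundary lies in $\partial C$.

These caps are disjoint, and their union is $\sigma'\setminus(L\cap Q)$. Caps of the second kind inherit (I).

For a cap of the first kind, the boundary is a wall. Its sheet is inactive and so misses $L\cap Q$. Near each point of the wall, $\partial F$ coincides with the wall. Exactly one of the two local sides lies in $F$, because $F$ is the closure of its interior. Whether this is the side of $Q$ is locally constant along the wall, and hence constant. Thus (I) holds.

*Counting.* Only active sheets meet $L\cap Q$, so every child has weight at most $k/r^2$. The tree therefore has depth at most $G$. Since $G$ is a constant, all the cells have bounded complexity.

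An active sheet meets $\sigma'$ in $O(1)$ components. Each misses the walls and so lies in a single $Q$. The children belonging to $\sigma'$ thus have total weight $O(k/r^2)$. Summing over $\sigma'$, a node of weight $k$ has $O(r^{n+\eta}k)$ children, with total weight $O(r^{n-2+\eta}k)$.

The total weight at depth $i$ is therefore $O(m\,r^{(n-2+\eta)i})$. The number of nodes is
$$O\big(r^{n+\eta}\cdot m\,r^{(n-2+\eta)(G-1)}\big)=O\big(m^{n/2+\eta/2+1/G}\big)=O(m^{n/2+\eta}).$$

*The leaves.* The sets $L$ of the leaves have dense union in the cube. Let $(\sigma,L)$ be a leaf with $L\ne\emptyset$. Since $L$ is open and misses every sheet, it misses $\partial F$. The indicator function of $F$ is thus locally constant on $L$.

Extend this function to each cap by the value it takes on $L$ near the boundary of the cap. By (I), the extension is locally constant on the connected set $\sigma$. Hence $L\subset F$ or $L\cap F=\emptyset$. The leaves of the first kind have dense union in $F$.

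For such a leaf, write $\sigma$ as an increasing union of compact δ-cells $\sigma_j$. The sets $C\cap\sigma_j$ are disjoint and compact, and the boundary of each relative to $\sigma_j$ lies in one sheet closure. Propositions 6 and 2 give compact ε-convex sets $R_j$ with
$$L\cap\sigma_j\subset R_j\subset L\cup\partial F\subset F.$$
A subsequence converges in Hausdorff distance to a compact ε-convex set $R$ with $L\subset R\subset F$.

We have produced one region for each leaf inside $F$. Their union is closed and dense in $F$, so it equals $F$. $\square$
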